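# Separated Memories in Higher-Order Neural Networks: Worst-Case Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ polynomial threshold neurons of degree $d$ can store on the order of $n^d$ random memories, yet some very small sets of memories defeat it. We ask how many memories can *always* be stored, with error correction, when they are far apart in Hamming distance. If recall must take one step, or if self-connections are forbidden, the answer for fixed $d$ and overlaps at most $\varepsilon n$ is of order $\varepsilon^{-d}$, independently of $n$. With self-connections and several steps, the answer is $n^{1+o(1)}$ for every degree $d=o(\log n)$. We construct a linear threshold network, without hidden units, that recalls any $n/500$ separated memories in seven steps. We then show that no network of fixed degree improves on this by more than a power of $\log n$.

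## 1. INTRODUCTION

In a recurrent network of degree $d$, each of $n$ binary neurons is updated according to the sign of a polynomial of degree $d$ in the current state. The network serves as an associative memory if prescribed states are fixed points that attract the states near them. Venkatesh and Baldi (1991) showed that zero-diagonal networks can make at most about $2n^d/d!$ random memories stable. A lower bound of the same order follows from linear independence of the monomial vectors of random memories, for which see Baldi and Vershynin (2019) and Luh (2026).

In their first concluding observation, Venkatesh and Baldi explain why they choose the memories at random. Abu-Mostafa and St. Jacques (1985) had required that *every* set of $m$ memories be storable, and obtained $m\le n$ for linear zero-diagonal networks. Small pathological sets make this deterministic capacity degenerate (Montgomery and Vijayakumar, 1986). The simplest such set consists of two adjacent vertices of the cube. However, no device can correct errors around two adjacent memories, so this example says little about networks. It suggests the following question: *if the memories form an error-correcting code, but are otherwise arbitrary, how many can be stored?*

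Dembo (1989) studied prescribed memory sets and their domains of attraction in linear networks. Gaikwad (2026) gives recall guarantees for higher-order outer-product networks under separation assumptions. For random memories, correction of linearly many errors in several steps goes back to Komlós and Paturi (1988). Arbitrary codes can be stored by adding one hidden unit per memory (Baum, Moody, and Wilczek, 1988). We know of no earlier determination of the worst-case capacity when every neuron carries a memory bit and is exposed to errors.

Our results are as follows.

- *With one-step recall, or without self-connections, the capacity for memories with overlaps at most $\varepsilon n$ lies between $\frac12(6\varepsilon)^{-d}$ and $2(8d/\varepsilon)^d$.*
- *With self-connections and seven steps, a linear network recalls any $n/500$ memories of separation $D\ge200\log n$ from up to $\min(D/3,\,n/10^4)$ arbitrary errors.*
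- *However many steps are allowed, and even at separation $\delta n$ with $\delta<\frac12$ fixed, networks of degree $d=o(\log n)$ have capacity at most $n^{1+o(1)}$.*

Thus the rate of one bit per weight, which holds in every degree for random memories, survives in the worst case only in degree one.

Section 2 contains the definitions and Section 3 treats one-step recall. Section 4 gives the storage algorithm, and Section 5 the algorithm independent upper bounds.

*Notation.* We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Hamming distance is denoted by $\operatorname{dist}$, the all-ones vector by $\mathbf 1$, and the natural logarithm by $\log$. For $Y\subseteq[n]$, the restriction of $y$ to $Y$ is $y_Y$, and
$$s_Y(y)=\frac1{|Y|}\sum_{j\in Y}y_j .$$
Linear forms have no constant term.

## 2. NETWORKS AND SEPARATED MEMORIES

### 2.1. Dynamics

**DEFINITION 2.1.** A *network of degree $d$* consists of real polynomials $h_1,\dots,h_n$ of degree at most $d$ on $\mathbb B^n$, called *fields*, and a margin $\mathcal B\ge0$. In state $y$, neuron $i$ keeps its value if $y_ih_i(y)>\mathcal B$ and changes it otherwise. Updating all neurons simultaneously defines a map $\Phi:\mathbb B^n\to\mathbb B^n$, whose fixed points are the *stable* states. The network has *no self-connections* if $h_i$ does not involve $y_i$, for each $i$.

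This is the update rule of Venkatesh and Baldi. Their fully interconnected networks are those in which every monomial has degree congruent to $d$ modulo 2. Their zero-diagonal networks have no self-connections and use only products of exactly $d$ distinct variables. Our upper bounds hold for all the networks of Definition 2.1.

In constructing networks we take $\mathcal B=0$ and ensure that no field vanishes along the trajectories considered. Rescaling the fields then accommodates any margin.

### 2.2. Worst-Case Capacity

A network with linear forms as fields treats $u$ and $-u$ symmetrically, so we measure separation up to sign.

**DEFINITION 2.2.** A set $U\subseteq\mathbb B^n$ is *$D$-separated* if $\operatorname{dist}(u,v)\ge D$ and $\operatorname{dist}(u,-v)\ge D$ for all distinct $u,v\in U$.

For $D=(1-\varepsilon)n/2$, this says that $|\langle u,v\rangle|\le\varepsilon n$.

**DEFINITION 2.3.** Let $r\ge1$ be an integer. A network *recalls $U$ with radius $r$ in time $T$* if each $u\in U$ is stable and $\Phi^T(y)=u$ whenever $\operatorname{dist}(y,u)\le r$. For $T=\infty$ we ask only that the trajectory eventually reach $u$.

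The *worst-case capacity* $\operatorname{Cap}_d(n,D,r,T)$ is the supremum of the integers $m$ such that every $D$-separated set of at most $m$ memories is recalled in this way by some network of degree $d$.

## 3. ONE-STEP RECALL

We first show that separation alone does not remove the small pathological sets. The example below combines the secret sharing scheme of Shamir (1979) with the standard concatenation of Reed–Solomon and Hadamard codes (cf. Alon *et al.*, 1992). The lower bound is the usual crosstalk estimate for the outer-product rule.

**THEOREM 3.1.** *Let $6d/\sqrt n\le\varepsilon<1$, $D=(1-\varepsilon)n/2$, and $1\le r\le\varepsilon n/(8d)$. Then*
$$\tfrac12(6\varepsilon)^{-d}<\operatorname{Cap}_d(n,D,r,1)<2(8d/\varepsilon)^d .$$
*The same bounds hold for the largest $m$ such that every $D$-separated set of at most $m$ memories is stable in some network of degree $d$ without self-connections.*

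*Proof.* For the upper bound, choose a power of two $q$ with $4d/\varepsilon\le q<8d/\varepsilon$, and a nontrivial additive character $\chi:\mathbb F_q\to\mathbb B$. For $c\in\{0,1\}$, let $F_c$ consist of the $q^d$ polynomials over $\mathbb F_q$ of degree at most $d$ whose coefficient of $t^d$ is $c$.

To $f\in F_c$ we associate a memory $u^f$ with first coordinate $(-1)^c$. Its remaining coordinates are filled with the blocks
$$\big(\chi(bf(a))\big)_{b\in\mathbb F_q},$$
where $a$ runs cyclically through $\mathbb F_q$ and the last block is truncated if necessary.

A complete block contributes $q$ to $\langle u^f,u^g\rangle$ if $f(a)=g(a)$, and zero otherwise. Distinct polynomials agree at no more than $d$ points. Hence
$$|\langle u^f,u^g\rangle|\le1+q+dq\Big(\frac n{q^2}+1\Big)\le\frac{\varepsilon n}4+\frac{24d^2}{\varepsilon}\le\varepsilon n ,$$
so these $2q^d$ memories are $D$-separated.

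Evaluated at $u^f$, a monomial of degree at most $d$ in $y_2,\dots,y_n$ depends only on the values of $f$ at $d$ or fewer points. These values are jointly uniform as $f$ ranges over $F_0$, and also as $f$ ranges over $F_1$. Thus every polynomial $p(y_2,\dots,y_n)$ of degree at most $d$ satisfies
$$\sum_{f\in F_0\cup F_1}u_1^f\,p(u^f)=0. \tag{1}$$
Taking $p=h_1$ shows that the memories cannot all be stable in a network without self-connections.

Now suppose that an arbitrary network recalls them in one step. If $u'$ is the memory $u$ with its first coordinate changed, then $u_1h_1(u)>\mathcal B$ and $u_1h_1(u')\ge-\mathcal B$. This contradicts (1) for $p=h_1(1,\cdot)+h_1(-1,\cdot)$.

For the lower bound, use the zero-diagonal fields
$$h_i(y)=\sum_{u\in U}u_i\,e_d\big((u_jy_j)_{j\ne i}\big),$$
where $e_d$ is the elementary symmetric polynomial. Let $y$ be within distance $r$ of $v\in U$. At most a fraction $dr/(n-1)\le1/7$ of the $d$-subsets of $[n]\setminus\{i\}$ contain an error. The value of $e_d$ in the term $u=v$ is therefore at least
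$$\frac57\binom{n-1}d\ge\frac57\Big(1-\frac dn\Big)\Big(\frac nd\Big)^d\ge\frac23\Big(\frac nd\Big)^d .$$

In any other term, the argument $z$ of $e_d$ has $|\sum z_j|\le\varepsilon n+2r+1\le2\varepsilon n$. Apply Cauchy's estimate to $\prod_j(1+\zeta z_j)$ on the circle $|\zeta|=t=d/(2\varepsilon n)$, using $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. This gives
$$|e_d(z)|\le t^{-d}\exp(2\varepsilon nt+nt^2/2)\le1.01\,(6\varepsilon)^d(n/d)^d .$$
It follows that $v_ih_i(y)>0$ for every $i$, provided that $|U|-1\le\frac12(6\varepsilon)^{-d}$. ∎

## 4. A STORAGE ALGORITHM WITH LINEAR CAPACITY

For fixed $d$ and $\varepsilon$, the capacity in Theorem 3.1 stays bounded as $n$ grows. Self-connections and a few further steps remove the obstruction, already in degree one.

**THEOREM 4.1.** *Let $n$ be sufficiently large, $D\ge200\log n$, and $1\le r\le\min(D/3,\,n/10^4)$. Every $D$-separated set $U$ of $m\le n/500$ memories is recalled with radius $r$ in time $7$ by a network whose fields are linear forms.*

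The network first tests whether its state is exactly a memory. If it is not, the network erases a fifth of its neurons and uses them to identify the nearest memory, which it then writes into all $n$ neurons. The identification uses one neuron per candidate, as in Baum, Moody, and Wilczek (1988). The additional difficulty here is that each working neuron must also hold an arbitrary memory bit, may itself start in error, and must perform all its tasks with a single linear form.

Throughout this section, $X=U\cup(-U)=\{x^1,\dots,x^{2m}\}$. We use the fact that a subspace of dimension $k$ contains at most $2^k$ sign vectors, since some $k$ coordinates determine the others (cf. Odlyzko, 1988).

### 4.1. Blocks, Keys, and Guards

Put $L=\lfloor n/25\rfloor$. We may reverse the sign of any coordinate in all the memories, since this only conjugates the network.

**LEMMA 4.2.** *After suitable sign reversals, $[n]$ can be partitioned into five blocks $A,B,C,I,Q$ of size $L$ and a remaining block $E$, so that:*

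(a) *distinct elements of $X$ differ in at least $0.7D$ coordinates of $E$;*

(b) *$|s_Y(x)|\le0.01$ for each block $Y$ and each $x\in X$;*

(c) *$\mathbf 1\notin V$, where $V=\operatorname{span}\{x_Q:x\in X\}$.*

*Proof.* Choose the partition and the sign reversals uniformly at random. Since $|E|\ge0.8n$, Hoeffding's (1963) inequality for sampling without replacement shows that (a) fails for a given pair with probability at most $e^{-D/50}\le n^{-4}$. Condition (b) fails for a given $Y$ and $x$ with probability at most $2e^{-L/20000}$. Condition (c) fails only if a random sign vector lies in a given subspace of dimension at most $m$, which has probability at most $2^{m-L}$. A union bound finishes the proof. ∎

We call $A$ the *alarm*, $B$ and $C$ the *clocks*, $I$ the *index*, $Q$ the *key block*, and $E$ the *data*. By (b), each $x^\alpha$ has at least $L/3$ negative entries in each block. We can therefore choose distinct neurons $i_1,\dots,i_{2m}\in I$ with $x^\alpha_{i_\alpha}=-1$.

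**LEMMA 4.3.** *There are "keys" $v^1,\dots,v^{2m}\in\mathbb B^Q$, with $v^\alpha\ge x^\alpha_Q$ coordinatewise, that have the following property. For every $z\in\mathbb B^Q$ within distance $r$ of some $x_Q^\beta$, the keys are linearly independent modulo $V+\operatorname{span}\{\mathbf 1,z\}$.*

*Proof.* Obtain $v^\alpha$ from $x^\alpha_Q$ by replacing its negative entries with independent fair signs. Fix $z$ and the earlier keys. Together with $V$ and $\mathbf 1$, they span a space of dimension at most $3m+1$. Projecting onto the random coordinates of $v^\alpha$ shows that $v^\alpha$ lies in this space with probability at most $2^{3m+1-L/3}$.

For large $n$ we have $3m\le0.16L$ and $r\le L/399$. The second inequality bounds the number of choices of $z$ by $2m\cdot2^{0.03L}$. The total failure probability is at most $8m^2\,2^{(0.19-1/3)L}<1$. ∎

The next lemma provides an exact test for membership in $X$. Describing a set of vertices by linear inequalities is a classical problem (Jeroslow, 1975). We need, in addition, that each inequality can be enforced by a different neuron.

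**LEMMA 4.4.** *Let $G\subseteq[n]$ with $|G|\ge2m$. There are linear forms $\gamma_j$, $j\in G$, nowhere zero on $\mathbb B^n$, such that $y_j\gamma_j(y)<0$ holds for no $j$ if $y\in X$, and for exactly one $j$ if $y\notin X$.*

*Proof.* Fix $j_0\in G$. The half-cube $\{y_{j_0}=1\}$ contains $m$ points of $X$. We partition it into subcubes, called cells. Each cell will meet $X$ and carry its own label $j\in G$, with $y_j$ constant on the cell.

Start with a single cell labeled $j_0$. Whenever a cell contains two points of $X$ that differ in an unused coordinate $j\in G$, split it along $j$. One half keeps the old label and the other receives the label $j$.

The process stops with at most $m$ cells, so the set $G'$ of unused labels has at least $m$ elements. The points of $X$ in any one cell $S$ now agree on $G'$. Let $S'\subseteq S$ be the subcube that agrees with them on $G'$. Split $S'$ further into subcubes $S''$, each containing exactly one point $x$ of $X$. There are $m$ subcubes $S''$ in all, and we give them distinct labels from $G'$.

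The sets $S\setminus S'$ and $S''\setminus\{x\}$ partition the complement of $X$ in the half-cube. Each has the form $P\setminus P'$ for subcubes $P'\subseteq P$, and has its own label $j$, with $y_j$ equal to a constant $s$ on $P$. For such a set, the function
$$f(y)=1-2\operatorname{dist}(y,P')+2n\operatorname{dist}(y,P)$$
is affine on $\mathbb B^n$, negative on $P\setminus P'$, and positive elsewhere.

Replace the constant term $c$ of $f$ by $csy_j$, multiply the result by $s$, and call this linear form $\gamma_j$. Then $y_j\gamma_j(y)$ is an even function of $y$ that equals $f(y)$ when $y_j=s$. It is therefore nowhere zero, and is negative exactly on $P\setminus P'$ and its negative. For the labels never used, put $\gamma_j(y)=y_j$. ∎

At most $m$ coordinate unit vectors lie in $\operatorname{span}X$. We apply Lemma 4.4 to the set $G$ of those $j\in A$ whose unit vector lies outside $\operatorname{span}X$; it has at least $L-m\ge2m$ elements. Call these neurons the *guards*. For $j\in A\setminus G$, put $\gamma_j(y)=y_j$.

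### 4.2. The Weights

Let $w^\alpha$ be the state that equals $v^\alpha$ on $Q$, $-1$ at $i_\alpha$, and $+1$ everywhere else. By construction,
$$w^\alpha\ge x^\alpha\quad\text{coordinatewise}. \tag{2}$$

By Lemmas 4.2(c) and 4.3, the vectors $\mathbf 1,v^1,\dots,v^{2m}$ are independent modulo $V$. As in the spectral algorithm for associations, we can thus choose for every $j\in[n]$ a linear form $\psi_j$, depending only on $y_Q$, with
$$\psi_j|_V=0,\qquad\psi_j(\mathbf 1)=1,\qquad\psi_j(v^\alpha)=x_j^\alpha . \tag{3}$$

Let $Z=\operatorname{span}(X\cup\{w^1,\dots,w^{2m}\})$. We also choose a linear form $\sigma$ such that, on $\mathbb B^n$,
$$\sigma(y)=0\iff y\in Z,\qquad\qquad\sigma(y)>0\ \text{ whenever }y_Q=\mathbf 1. \tag{4}$$
To see that one exists, note that some form in $y_Q$ vanishes on $V$ and on the keys, and equals 1 at $\mathbf 1$. The second condition in (4) therefore defines a nonempty open subset of the annihilator of $Z$. The first condition excludes only finitely many proper subspaces of that annihilator.

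*The alarm.* For $j\in A$, set
$$h_j=\Lambda^2\sigma+\Lambda\psi_j+\gamma_j . \tag{5}$$
Here $\Lambda$ is so large that, at every state, $h_j$ has the sign of the first nonzero number among $\sigma,\psi_j,\gamma_j$.

*The other neurons.* For $j\notin A$, set
$$h_j=\tfrac12y_j+\ell_j+\eta\,\tau_j, \tag{6}$$
where
$$\ell_j=\begin{cases}s_A+3s_B-\frac92s_E,&j\in B,\\ s_B-\frac32s_E,&j\in C,\\ s_B-\frac32s_C,&j\in I\cup Q,\\ s_C-\frac32s_E,&j\in E.\end{cases}$$
The forms $\tau_j$ break ties. For $j\in Q$ and for the neurons $i_\alpha$, they are
$$\tau_j=\psi_j+\sum_\alpha(v_j^\alpha-1)\,\frac{s_C-y_{i_\alpha}}2\qquad(j\in Q), \tag{7}$$
$$\tau_{i_\alpha}=n(\psi_{i_\alpha}-s_C)+\Big(\frac{|E|}2-r-\frac12\Big)s_C-\frac12\langle x_E^\alpha,y_E\rangle . \tag{8}$$
For all other $j\notin A$, put $\tau_j=\psi_j$. Choose $\eta>0$ so that $|\eta\tau_j|\le0.01$ on $\mathbb B^n$ for every $j\notin A$. When $s_C=1$, formula (8) reads
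$$\tau_{i_\alpha}=n(\psi_{i_\alpha}-1)+\operatorname{dist}(y_E,x_E^\alpha)-r-\tfrac12. \tag{9}$$

A neuron with field (6) will only be used in three ways:

- **Hold.** If $|\ell_j|\le0.2$, it keeps its value.
- **Set.** If $\ell_j\ge0.8$, it becomes $+1$.
- **Write.** If $\ell_j=-\frac12$, a value $-1$ is kept, and a value $+1$ is replaced by $\operatorname{sgn}\tau_j$.

### 4.3. The Dynamics

*Proof of Theorem 4.1.* Call a state *quiet* if all six block means have absolute value at most $0.02$. In a quiet state, every neuron outside $A$ holds. By Lemma 4.2(b), every state within distance $r+1$ of $X$ is quiet.

At a point of $X$, the forms $\sigma$ and $\psi_j$ vanish, so the alarm neurons keep their values by Lemma 4.4. Hence the memories are stable.

Now let $1\le\operatorname{dist}(y,x^\beta)\le r$. Then $y\notin X$, since $r<D$.

*Raising the alarm.* We claim that any state $y'$ with $y'_Q=y_Q$ satisfies
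$$y'\notin\operatorname{span}X\ \Longrightarrow\ \sigma(y')\ne0. \tag{10}$$
Indeed, if $\sigma(y')=0$, then $y'=x+\sum c_\alpha w^\alpha$ with $x\in\operatorname{span}X$. Restricting to $Q$ and applying Lemma 4.3 with $z=y_Q$ shows that every $c_\alpha$ is zero.

If $y\notin\operatorname{span}X$, then (5) and (10) show that all alarm neurons take the same value after one step. If $y\in\operatorname{span}X$, then $\sigma$ and all the $\psi_j$ vanish at $y$, so exactly one guard changes. By the choice of $G$, the resulting quiet state lies outside $\operatorname{span}X$, and (10) applies to it.

Thus at some time $t\le2$ the block $A$ is constant and all other blocks are unchanged. Since $\Phi(-y)=-\Phi(y)$ and $X=-X$, we may assume that the constant is $+1$.

*Recall.* We verify that the trajectory continues as in the following table. An entry $y$ means that the block has its initial contents, $+$ means all ones, and $*$ means arbitrary contents. The vector $\iota^\beta$ is $-1$ at $i_\beta$ and $+1$ elsewhere.

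| time | $A$ | $B$ | $C$ | $I$ | $Q$ | $E$ |
|---|---|---|---|---|---|---|
| $t$ | $+$ | $y$ | $y$ | $y$ | $y$ | $y$ |
| $t+1$ | $*$ | $+$ | $y$ | $y$ | $y$ | $y$ |
| $t+2$ | $*$ | $+$ | $+$ | $+$ | $+$ | $y$ |
| $t+3$ | $+$ | $+$ | $+$ | $\iota^\beta$ | $+$ | $+$ |
| $t+4$ | $+$ | $+$ | $+$ | $\iota^\beta$ | $v^\beta$ | $+$ |

At time $t$ we have $\ell_j\ge0.85$ on $B$, so $B$ is set. The blocks $C,I,Q,E$ hold.

At time $t+1$ we have $\ell_j\ge1.9$ on $B$, whatever the contents of $A$, and $\ell_j\ge0.97$ on $C\cup I\cup Q$. These four blocks are set, while $E$ holds.

At time $t+2$ the key block equals $\mathbf 1$, so $A$ becomes all ones by (4). The blocks $B,C,E$ are set, while $I$ and $Q$ write. All the $\psi_j$ equal 1 and the sum in (7) is zero, so only the neurons $i_\alpha$ can change within $I\cup Q$. The data are within distance $r$ of $x_E^\beta$, and at distance at least $0.7D-r>r$ from every other $x^\alpha_E$. By (9), exactly the neuron $i_\beta$ becomes $-1$.

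At time $t+3$ the alarm remains all ones by (4). Since $s_A=s_B=s_C=s_E=1$, every other neuron writes, and again all the $\psi_j$ equal 1. Lemma 4.2(b) gives
$$0<\operatorname{dist}(\mathbf 1,x_E^\alpha)-r-\tfrac12<n\qquad\text{for every }\alpha, \tag{11}$$
so the index does not change. Formula (7) gives $\tau_j=v_j^\beta$ on $Q$, and the remaining neurons have $\tau_j=1$. The next state is therefore $w^\beta$.

At time $t+4$ we have $\sigma=0$ and $\psi_j=x_j^\beta$, so each alarm neuron takes the value $x_j^\beta$. Every other neuron writes. Those at $-1$ stay there, and are correct by (2). Those at $+1$ have $\operatorname{sgn}\tau_j=x_j^\beta$. This follows from (7) on $Q$, from (9) and (11) for the neurons $i_\alpha$, and from (3) for the rest.

The state at time $t+5\le7$ is thus $x^\beta$. ∎

*Remark.* Multiplying the fields by $y_1^{d-1}$ exhibits this network as a fully interconnected network of any odd degree $d$, in the sense of Venkatesh and Baldi. We have not tried to optimize the constants.

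## 5. MAXIMAL WORST-CASE CAPACITY

A network of degree $d$ has on the order of $n^{d+1}$ weights, so one might expect an analogue of Theorem 4.1 with $n^d$ memories. This is false. A well separated code can be formed by repeating $O(\log n)$ coordinates, and on such a code each neuron has few effective degrees of freedom. The counting argument below resembles one that Kaibel and Weltge (2015) use for linear descriptions of random sets of vertices.

We need a standard consequence of the lemma of Sauer (1972).

**LEMMA 5.1.** *If $\mathcal F$ is a vector space of real functions on a finite set $\Omega$, then the number of sets $\{y:f(y)>0\}$ with $f\in\mathcal F$ is at most $(|\Omega|+1)^{\dim\mathcal F}$.*

**THEOREM 5.2.** *Fix $\delta<\frac12$, and let $D\le\delta n$ and $r\ge1$. If $d=o(\log n)$, then*
$$\operatorname{Cap}_d(n,D,r,\infty)\le n^{1+o(1)} .$$
*If $d$ is fixed, then*
$$\operatorname{Cap}_d(n,D,r,\infty)=O\!\left(\frac{n(\log n)^{d+1}}{\min(r,\log n)}\right).$$

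*Proof.* Fix $\delta'\in(\delta,\frac12)$, and let $k=\lceil K\log n\rceil$ for a large constant $K=K(\delta')$. By Hoeffding's inequality, $n^2$ random words of $\mathbb B^k$ are pairwise $\delta'k$-separated with positive probability. Fix such words $c^1,\dots,c^{n^2}$. Put
$$a=\min(r,\lceil\log_2n\rceil),\qquad N=\sum_{i\le d}\binom{k+a}i .$$

For $b\in\mathbb B^a$, let $y(\alpha,b)$ be the state whose first $a$ coordinates are $b$ and whose remaining coordinates repeat $c^\alpha$ cyclically. Let $m\le n^2$ be at most the capacity, and set
$$\Omega=\{y(\alpha,b):\alpha\le m,\ b\in\mathbb B^a\}.$$
Each of the $2^{am}$ sequences $\mathbf b=(b^1,\dots,b^m)$ gives a set of memories
$$U_{\mathbf b}=\{y(\alpha,b^\alpha):\alpha\le m\}.$$
Its separation is at least $\delta'(n-a-k)\ge\delta n$ for large $n$, so some network recalls it. Every point of $\Omega$ is within distance $a\le r$ of a memory and is attracted to it. The stable states of that network in $\Omega$ are therefore exactly $U_{\mathbf b}$.

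On the other hand, the restriction of any field to $\Omega$ is a polynomial of degree at most $d$ in $k+a$ Boolean variables. For each $i$, the functions $y_ih_i(y)-\mathcal B$ on $\Omega$ thus lie in a fixed space of dimension at most $N+1$. The stable states are those at which all $n$ of these functions are positive. Since $|\Omega|+1\le2n^3+1\le n^4$, Lemma 5.1 gives
$$2^{am}\le n^{4n(N+1)} .$$
Consequently,
$$\min\big(\operatorname{Cap}_d(n,D,r,\infty),\,n^2\big)\le\frac{4n(N+1)\log_2n}{a}.$$
Finally, $k+a=O(\log n)$ and $N\le(e(k+a)/d)^d$. Hence $N=O(\log^dn)$ for fixed $d$, and $N=n^{o(1)}$ for $d=o(\log n)$. In both cases the right side above is less than $n^2$ for large $n$, and the theorem follows. ∎

For linear networks and slightly smaller separation, the logarithms can be removed by adapting the parity example of Jeroslow (1975).

**THEOREM 5.3.** *For large $n$, $D\le n/(2\log_2n)$, and $r\ge1$, we have $\operatorname{Cap}_1(n,D,r,\infty)<4n$.*

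*Proof.* Choose $k$ with $2n<2^k\le4n$. For $z=(z_0,\dots,z_k)\in\mathbb B^{k+1}$, let $y(z)$ have first coordinate $z_0$, followed by cyclic repetitions of $(1,z_1,\dots,z_k)$. Take as memories the $2^k$ states $y(z)$ with $\prod z_j=1$. Their separation is at least $\lfloor(n-1)/(k+1)\rfloor\ge D$.

Suppose that a network of degree one recalls them. Each of the $2^k$ states $y(z)$ with $\prod z_j=-1$ is adjacent to a memory, so it is unstable. Since $2^k>2n$, two of these states, $y(z)$ and $y(z')$, are unstable at the same neuron $i$ and have the same value $s$ there. Thus
$$s\,h_i(y(z))+s\,h_i(y(z'))\le2\mathcal B .$$

Exchange between $z$ and $z'$ one coordinate in which they differ. This yields two memories $u,u'$ with $u+u'=y(z)+y(z')$, and in particular $u_i=u_i'=s$. As $h_i$ is affine, $u_ih_i(u)+u'_ih_i(u')\le2\mathcal B$. This contradicts the stability of $u$ and $u'$. ∎

Combining these bounds with Theorem 4.1 gives the main result.

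**COROLLARY 5.4.** *Fix $\delta<\frac12$. Let $200\log n\le D\le\delta n$, $1\le r\le\min(D/3,\,n/10^4)$, and $7\le T\le\infty$. Then*
$$\operatorname{Cap}_d(n,D,r,T)=n^{1+o(1)}\qquad\text{whenever }1\le d=o(\log n).$$
*If $d=1$ and $D\le n/(2\log_2n)$, the capacity is of exact order $n$.*

*Remark.* Theorems 5.2 and 5.3 use only the absence of other stable states near the memories. They therefore hold for asynchronous operation as well.

## 6. CONCLUDING OBSERVATIONS

1. The restriction $d=o(\log n)$ cannot be dropped from Corollary 5.4. For fixed $\varepsilon<1/6$, Theorem 3.1 shows that the capacity exceeds any prescribed power of $n$ once $d$ is a sufficiently large multiple of $\log n$.

2. Venkatesh and Baldi support their estimate for the spectral algorithm by observing that extended memories are nearly orthogonal. For zero-diagonal networks, pairwise near-orthogonality alone accounts for only the square root of the capacity. Indeed, Theorem 3.1 with $\varepsilon=6d/\sqrt n$ gives $O(n^{d/2})$ memories, with overlaps $O(\sqrt n)$, that no such network stores.

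3. In even degree, it is essential that Definition 2.1 admits odd monomials. Take the example of Theorem 3.1 with $d+1$ in place of $d$, fill all $n$ coordinates with blocks, and negate the memories coming from $F_1$. Every odd polynomial of degree at most $d+1$ sums to zero over the resulting separated set. If $h_i$ is even, then $y_ih_i$ is such a polynomial. Hence networks with purely even fields have bounded worst-case capacity for fixed $d$ and $\varepsilon$, even with self-connections.

4. For fixed $d\ge2$, and for $d=1$ at linear separation, our upper and lower bounds differ by a power of $\log n$, and we have not determined the correct power. We also do not know the least recall time that gives linear capacity, or whether Theorem 4.1 has an analogue with symmetric weights.
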